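# Fully Boosted Nearest Neighbors with Fixed k Estimate Posteriors Consistently If and Only If Hubs Dominate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boosting usually has to be stopped early or penalized to estimate class probabilities. Experiments have suggested that boosted nearest neighbors (UNN) are an exception. We determine when this is true. We consider a distribution without distance ties on a separable metric space, a fixed number $k$ of neighbors (no example being its own neighbor), and a strictly convex loss that is smooth or decreasing. We prove that UNN run to convergence is consistent for all posteriors if and only if a vanishing fraction of the examples are nearest neighbors of other examples. This condition always fails in finite-dimensional Euclidean space. For Gaussian data in Hilbert space we reduce it to an exact condition on the covariance spectrum, which Brownian motion satisfies. It also holds for polynomially decaying spectra with i.i.d. atomless sub-Gaussian scores. Whenever it holds, a single boosted neighbor needs neither stopping nor penalty, whereas the ordinary nearest neighbor rule fails on some noiseless problem for every nondecreasing choice $k=o(m)$, where $m$ is the sample size.

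## 1 Introduction

A boosted classifier returns a real number, which a link function turns into an estimate of the posterior probability of a class. These estimates tend to drift towards 0 and 1 as boosting proceeds [12]. The standard consistency theorems prevent this by stopping the algorithm [1, 21] or by penalizing its objective [2]. Nearest neighbor estimates need a comparable precaution: the number of neighbors must grow with the sample [5, 18].

The algorithm UNN [15] boosts the $k$-nearest neighbor rule. It learns one voting coefficient per example by minimizing a convex surrogate risk. D'Ambrosio, Nock, Bel Haj Ali, Nielsen and Barlaud [6] proposed it as an estimator of posteriors. They proved a convergence rate for the training risk, and observed in simulations that further iterations generally did not damage the estimates. Their explanation was that neighborhoods, unlike the leaves of a tree, stay fixed during training. Rates for a Newton variant followed in [14]. These rates leave open whether the *fully optimized* rule, with $m$ unconstrained coefficients for $m$ examples, estimates anything correctly.

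We answer this question for fixed $k$, in every separable metric space without distance ties. Call an example *active* if it is one of the $k$ nearest neighbors of another example. Say that *hubs dominate* if the expected fraction of active examples tends to zero. We prove three results for the losses of Section 2.2, which include the squared, logistic, Matsushita and exponential losses.

1. If hubs dominate, every near-minimizer of the training risk is consistent, for every measurable posterior. For smooth losses, a greedy version of UNN with capped steps is consistent simultaneously at all iterations $T\ge m$.
2. If hubs do not dominate, UNN run to convergence fails even for a constant posterior, whichever optimum it approaches. This covers every tie-free distribution on $\mathbb R^d$, so fixed neighborhoods alone do not give consistency.
3. For a Gaussian distribution on Hilbert space with eigenvalues $\lambda_j$, hubs dominate exactly when
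$$\sum_j\frac{(\theta\lambda_j)^2}{(1+\theta\lambda_j)^4}\to\infty\qquad(\theta\to\infty).$$
They also dominate for polynomial spectra with i.i.d. atomless sub-Gaussian scores, and for arbitrary data having an independent component of that kind.

Hubs were studied by Newman, Rinott and Tversky [13] and by Radovanović, Nanopoulos and Ivanović [17] as an effect of growing dimension. Tomašev et al. [19] let an example vote with the labels of the examples whose neighbor it is. For $k=1$, this is essentially the limit of UNN. The closest consistency theorems concern prototype rules in metric spaces [8, 9], where a parameter or a model selection step keeps the number of prototypes small. Here the neighbor graph does so by itself, and we show that full training is consistent only when it does.

Section 2 gives definitions. Section 3 states the characterization and proves sufficiency, and Section 4 proves necessity. Section 5 identifies domains where hubs dominate, and Section 6 concludes.

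## 2 Definitions

### 2.1 Estimation

Let $\mu$ be a Borel probability on a separable metric space $(\mathcal O,d)$. We assume throughout that $\mu$ is *tie-free*: $d(X,X')\ne d(X,X'')$ almost surely for independent $X,X',X''$ of law $\mu$.

The sample $\mathcal S=\{(X_i,Y_i):1\le i\le m\}$ is i.i.d., with $X_i\sim\mu$, $Y_i\in\{-1,1\}$ and posterior $p(x)=\Pr[Y=1\mid X=x]$. The *query* $X_0\sim\mu$ is independent of $\mathcal S$. Several classes are handled one versus all, as in [6]. The letters $c,C$ denote positive constants that may change from line to line.

### 2.2 Surrogates, links and risks

A *loss* is a differentiable, strictly convex $\psi:\mathbb R\to[0,\infty)$ with $\psi'(0)<0$. We assume that it is decreasing, or *smooth* in the sense that $\psi'$ is $\omega$-Lipschitz for some $\omega$.

Let $u_\psi\in(0,\infty]$ be the minimizer of $\psi$, with $u_\psi=\infty$ if $\psi$ is decreasing. The link used in [6] is
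$$f(u)=\frac{\psi'(-u)}{\psi'(u)+\psi'(-u)},\qquad |u|<u_\psi .$$
It is an increasing bijection onto $(0,1)$. We extend it by 0 and 1 when $u_\psi$ is finite. It is then uniformly continuous, and $f(-u)=1-f(u)$. The function $\chi(u)=\psi(-u)-\psi(u)$ satisfies
$$\chi'(u)\ge|\psi'(0)|\qquad(|u|<u_\psi).\tag{1}$$

For $0<a<u_\psi$, let $[u]_a$ be $u$ clipped to $[-a,a]$. Then
$$\psi([u]_a)\le\psi(u)+\rho_a,\qquad \rho_a=\psi(a)-\inf\psi,\tag{2}$$
and $\rho_a\to0$ as $a\uparrow u_\psi$. Put $L_q(u)=q\psi(u)+(1-q)\psi(-u)$. The true surrogate risk of $h$ and the Bayes surrogate risk are
$$R(h)=\mathbf E\,\psi(Yh(X)),\qquad R^*=\int\inf_uL_{p(x)}(u)\,d\mu(x).$$
We recall two standard facts.

**Lemma 1.** *The infimum of $R$ over bounded Lipschitz functions is $R^*$. For every $\epsilon>0$ there is $c_\epsilon>0$ such that, for all $h$,*
$$\int|f(h)-p|\,d\mu\le\epsilon+(R(h)-R^*)/c_\epsilon .$$

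*Proof.* By (2), the pointwise minimizer of $L_{p(x)}$ over $[-a,a]$ has risk at most $R^*+\rho_a$. It is an $L^1(\mu)$ limit of Lipschitz functions with values in $[-a,a]$. This proves the first claim.

On $(-u_\psi,u_\psi)$ we have $L_q'=(f-q)\chi'$. Suppose $f(u)\ge q+\epsilon$. The interval $f^{-1}([q+\epsilon/3,q+2\epsilon/3])$ lies to the left of $u$, and its length is bounded below by uniform continuity. On it, $L_q'\ge|\psi'(0)|\epsilon/3$. Convexity gives $L_q(u)-\inf L_q\ge c_\epsilon$. The case $f(u)\le q-\epsilon$ is symmetric. Integrating proves the second claim. □

### 2.3 Leveraged nearest neighbors and hubs

Let $k<m$, and let $\mathrm{NN}(x)$ index the $k$ examples closest to $x$. Let $\mathrm{NN}_i$ index the $k$ examples closest to $X_i$ *other than $i$ itself*. All our results use this convention. We write $i\to j$ when $j\in\mathrm{NN}_i$, and set
$$n_j=|\{i:i\to j\}|,\qquad J=\{j:n_j>0\},\qquad \pi_m=\mathbf E|J|/m .$$
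Examples in $J$ are *active* and the others are *idle*. We have $\sum_jn_j=km$. Also $|J|\ge k+1$, since an active example has $k$ active neighbors.

A leveraged rule is given by $\alpha\in\mathbb R^m$. We absorb the label $Y_j$ into the coefficient $\alpha_j$. Its outputs, training risk and estimation error are
$$h_\alpha(x)=\sum_{j\in\mathrm{NN}(x)}\alpha_j,\qquad h_{\alpha,i}=\sum_{j\in\mathrm{NN}_i}\alpha_j,$$
$$R_{\mathcal S}(\alpha)=\frac1m\sum_{i=1}^m\psi(Y_ih_{\alpha,i}),\qquad \mathrm{err}(\alpha)=\int|f(h_\alpha)-p|\,d\mu .$$
UNN is coordinate descent on $R_{\mathcal S}$, started at zero. Idle examples do not enter $R_{\mathcal S}$ and are never updated.

**Definition 1.** A *fully boosted rule* is a measurable choice $\hat\alpha=\hat\alpha(\mathcal S)$, for each $m$, that vanishes outside $J$ and satisfies $R_{\mathcal S}(\hat\alpha)\le\inf R_{\mathcal S}+\tau_m$ for some deterministic $\tau_m=o(1/m)$. It is *consistent* if $\mathbf E\,\mathrm{err}(\hat\alpha)\to0$.

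The tolerance is needed because the infimum may not be attained. Every convergent version of UNN gives a fully boosted rule when run long enough, however it chooses the examples to update.

We now describe hubs in terms of $\mu$. Put $F(x,z)=\mu\{w:d(x,w)\le d(x,z)\}$. For almost every $x$, the variable $F(x,X)$ is uniform on $[0,1]$. For real $n\ge1$ define
$$B_n(x)=\{z:F(x,z)\le1/n\},\qquad \Delta_n(z)=n\,\mu\{x:z\in B_n(x)\}.$$
Thus $B_n(x)$ is the ball of mass $1/n$ around $x$, and $\Delta_n(z)$ measures how often $z$ belongs to such a ball. We always have $\int\Delta_n\,d\mu=1$.

**Definition 2.** *Hubs dominate* $\mu$ if $\eta_n=\int\min(1,\Delta_n)\,d\mu\to0$ as $n\to\infty$.

**Lemma 2.** *For $1\le n\le m$,*
$$\frac{\eta_m}{2e^2}\le\pi_m\le\frac{k^2n}{m}+\frac mn\,\eta_n .$$
*Hence, for each fixed $k$, hubs dominate if and only if $\pi_m\to0$.*

*Proof.* At the $k$-th neighbor of $X_i$, the value of $F(X_i,\cdot)$ has mean $k/m$. So this neighbor lies outside $B_n(X_i)$ with probability at most $kn/m$. Such indices $i$ activate at most $k^2n$ examples on average. Given $X_j=z$, the probability that $z\in B_n(X_i)$ for some $i\ne j$ is at most $\min(1,m\Delta_n(z)/n)$. This proves the upper bound.

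Given $X_j=z$, let $W$ count the $i\ne j$ for which $B_m(X_i)$ contains $z$ and no third example. Then $\mathbf EW\ge\Delta_m(z)/e$ and $\mathbf EW^2\le\Delta_m(z)+\Delta_m(z)^2$. The inequality $\Pr[W>0]\ge(\mathbf EW)^2/\mathbf EW^2$ gives the lower bound.

For the last claim, take $n=m/L$ with $L$ large in one direction, and use $\Delta_n\le2\Delta_{\lfloor n\rfloor}$ in the other. □

## 3 Hubs and the estimation of posteriors

**Theorem 1.** *Fix a tie-free $\mu$, an integer $k\ge1$ and a loss as in Section 2.2. The following are equivalent.*

*(i) Hubs dominate $\mu$.*

*(ii) For every measurable posterior and every positive sequence $\tau_m\to0$,*
$$\mathbf E\sup\{\mathrm{err}(\alpha):R_{\mathcal S}(\alpha)\le\inf R_{\mathcal S}+\tau_m\}\to0 .$$

*(iii) Some fully boosted rule is consistent for the constant posterior $p\equiv1/3$.*

Condition (i) involves neither $k$ nor $\psi$. Changing the loss, the fixed number of neighbors or the order of the updates therefore cannot change the answer.

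Clearly (ii) implies (iii). We prove here that (i) implies (ii), and in Section 4 that (iii) implies (i).

### 3.1 A bound for all coefficient vectors

The active examples form a compression set, in the spirit of [11]. This gives a bound that does not involve the size of the coefficients.

**Theorem 2.** *For $k<m$ and $0<a<u_\psi$, let*
$$\Omega_m=\sup_{\alpha\in\mathbb R^m}\Big|R([h_\alpha]_a)-\frac1m\sum_i\psi(Y_i[h_{\alpha,i}]_a)\Big| .$$
*Then $\mathbf E\,\Omega_m\le C\psi(-a)\sqrt{\pi_m\ln(e/\pi_m)}$, with $C$ universal.*

*Proof.* Divide the clipped loss by $\psi(-a)$, so that it takes values in $[0,1]$. We first show that
$$\Pr[\mathrm{NN}(X_0)\not\subset J]\le2\pi_m .\tag{3}$$
Form the neighbor graph on $X_0,\dots,X_m$. Adding $X_0$ creates no arc between old vertices, so the new graph has at most $|J|+k+1\le2|J|$ active vertices. On the event in (3), vertex $0$ is the only in-neighbor of some vertex. At most $2|J|$ vertices have this property, and exchangeability gives (3).

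Fix a set $I$ of $s$ indices, with $k\le s\le m/2$. Let $h^I_\alpha(x)$ sum the coefficients of the $k$ examples of $I$ closest to $x$. Given the examples in $I$, the functions $(x,y)\mapsto yh_\alpha^I(x)$ form a vector space of dimension at most $s$. The map $u\mapsto\psi([u]_a)$ is monotone, so the corresponding clipped losses have pseudo-dimension at most $s$.

For a $[0,1]$-valued class of pseudo-dimension at most $s$ and $N$ i.i.d. points, the largest deviation of an empirical mean from its expectation exceeds $C\sqrt{(s+t)/N}$ with probability at most $e^{-t}$ [10]. Apply this to the examples outside $I$, with $t=3s\ln(em/s)$. There are at most $(em/s)^s$ sets of size $s$. Hence, with probability at least $1-1/m$, the deviation is at most $C\sqrt{(s/m)\ln(em/s)}$ for all $s$ and $I$ at once.

If $|J|\le m/2$, take $I=J$. For $i\notin J$ we have $h_{\alpha,i}=h_\alpha^J(X_i)$, and restoring the examples of $J$ changes the empirical mean by at most $|J|/m$. Moreover $h_\alpha(x)=h_\alpha^J(x)$ whenever $\mathrm{NN}(x)\subset J$. So the normalized $\Omega_m$ is at most
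$$C\sqrt{\frac{|J|}m\ln\frac{em}{|J|}}+\mu\{x:\mathrm{NN}(x)\not\subset J\}.$$
This bound is trivial if $|J|>m/2$. We conclude by (3), the inequality $1/m\le\pi_m$, and the concavity of $u\mapsto\sqrt{u\ln(e/u)}$. □

*Proof that (i) implies (ii).* Clipping changes $f(h)$ by at most $1-f(a)$. By Lemma 1 and (2), every $\alpha$ satisfies
$$\mathrm{err}(\alpha)\le\epsilon+1-f(a)+\frac{R_{\mathcal S}(\alpha)-R^*+\rho_a+\Omega_m}{c_\epsilon}.\tag{4}$$
Lemma 2 and Theorem 2 give $\Omega_m\to0$ in probability.

Let $g$ be bounded and Lipschitz. Put $\alpha^g_j=g(X_j)/k$ for $j\in J$, and $\alpha_j^g=0$ otherwise. In a separable space, the distance to the $k$-th neighbor tends to zero in probability when $k/m\to0$. With the law of large numbers, this gives $R_{\mathcal S}(\alpha^g)\to R(g)$ in probability. By Lemma 1, $(\inf R_{\mathcal S}-R^*)_+\to0$ in probability.

In (4), let $m\to\infty$, then $a\uparrow u_\psi$, then $\epsilon\to0$. The supremum in (ii) tends to zero in probability, and it is bounded by 1. □

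### 3.2 The number of iterations

The exact line search of UNN may have no finite solution, for instance when all examples pointing to $j$ have the same label. For a smooth loss we cap it at a multiple of a Newton-type step, like that of [14]. For the squared loss the cap has no effect.

> **Algorithm 1** (greedy UNN with capped steps). Fix $\Lambda\ge1/\omega$ and set $\alpha^0=0$. For $t=0,1,\dots$:
>
> 1. Compute $e_j=-\sum_{i\to j}Y_i\psi'(Y_ih_{\alpha^t,i})$ for $j\in J$.
> 2. Choose $j\in J$ maximizing $|e_j|/\sqrt{n_j}$.
> 3. Obtain $\alpha^{t+1}$ by adding to $\alpha^t_j$ the number $\delta$ that minimizes $R_{\mathcal S}$ subject to $|\delta|\le\Lambda|e_j|/n_j$.

**Theorem 3.** *Let $\psi$ be smooth. On every sample, $R_{\mathcal S}(\alpha^T)\to\inf R_{\mathcal S}$ as $T\to\infty$. If hubs dominate and $k$ is fixed, then for every posterior*
$$\mathbf E\sup_{T\ge m}\mathrm{err}(\alpha^T)\to0 .$$

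*Proof.* We follow the usual analysis of greedy boosting [21]. Put $\|\alpha\|=\sum_j|\alpha_j|\sqrt{n_j/m}$, and let $\gamma_t=\max_{j\in J}|e_j|/\sqrt{mn_j}$ at step $t$.

The admissible step $e_j/(\omega n_j)$ lowers the risk by at least $\gamma_t^2/(2\omega)$. Hence $\sum_t\gamma_t^2\le2\omega\psi(0)$. Since $\|\alpha^{t+1}-\alpha^t\|\le\Lambda\gamma_t$, we get $\|\alpha^t\|\le C\sqrt t$. For any $\alpha$ and $t<T$, monotonicity of the risk and convexity give
$$R_{\mathcal S}(\alpha^T)-R_{\mathcal S}(\alpha)\le\gamma_t(\|\alpha\|+C\sqrt t).$$
Let $v>0$ with $v\ge\|\alpha\|^2$. Square the positive part, divide by $v+t$ and sum over $t<T$ to obtain
$$R_{\mathcal S}(\alpha^T)\le R_{\mathcal S}(\alpha)+C/\sqrt{\ln(1+T/v)} .$$
This proves the first claim. By Cauchy–Schwarz, $\|\alpha^g\|^2\le\|g\|_\infty^2|J|$, which is $o(m)$ in probability when hubs dominate. Thus $\sup_{T\ge m}(R_{\mathcal S}(\alpha^T)-R^*)_+\to0$ in probability, and (4) applies as before. □

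These proofs use only $\pi_m\to0$, which forces $k/m\to0$. So (ii) and Theorem 3 also hold for any varying $k$ with $\pi_m\to0$.

## 4 Boosting nearest neighbors without hubs

For $k\ge2$, overfitting the sample does not directly imply errors on queries. Wrong coefficients could cancel in the sums that queries see. We show that one of two configurations rules this out.

Call the query an *orphan* if all its neighbors are idle. Call it an *$M$-copy* if $\mathrm{NN}(X_0)=\mathrm{NN}_i$ for some $i$, and $n_j\le M$ for some $j$ in this set.

**Lemma 3.** *Fix $k$. If hubs do not dominate, there is $M$ such that*
$$\limsup_{m\to\infty}\Pr[X_0\text{ is an orphan or an }M\text{-copy}]>0 .$$

The proof uses the principle that four-cycles control other subgraph counts, familiar from quasi-random graphs [4]. Many four-cycles produce copies, and few produce orphans.

*Proof.* Since $\Delta_n\le2\Delta_{\lfloor n\rfloor}$, there are $c_0>0$ and infinitely many integers $m$ with $\mu\{\Delta_m>c_0\}\ge c_0$. We work along these $m$.

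For an integer $L\ge1$, write $x\rightsquigarrow z$ when
$$z\in B_{m/L}(x),\qquad \Delta_{m/L}(x)\le L,\qquad\Delta_{m/L}(z)\le L .$$
Then
$$\mu\{z:x\rightsquigarrow z\}\le L/m,\qquad\mu\{x:x\rightsquigarrow z\}\le L^2/m .\tag{5}$$
For $r,s\ge1$ define
$$\kappa_{r,s}=m^{r+s-1}\mu^{\otimes(r+s)}\{(x_1,\dots,x_r,z_1,\dots,z_s):x_i\rightsquigarrow z_l\text{ for all }i,l\}.$$
Integrating along a spanning tree gives $\kappa_{r,s}\le L^{2(r+s-1)}$.

**Case 1: for some $L$, $\kappa_{2,2}$ does not tend to zero.** Pass to a subsequence where it is bounded below.

In each index, $\kappa_{r,s}$ is a moment sequence, so it is log-convex by Cauchy–Schwarz. With the upper bounds, this shows that $\kappa_{r,s}$ is bounded below for all fixed $r,s\ge2$. Also $\kappa_{r,1}\ge\kappa_{r,2}/L$. Hence $\kappa_{k+2,k}\ge c$.

Define two sets of $(k+2)$-tuples:

- $\mathcal C_1$ consists of the $(x_0,x_1,z_1,\dots,z_k)$ with $x_0\rightsquigarrow z_l$ and $x_1\rightsquigarrow z_l$ for all $l$, and $d(x_0,x_1)>\max_ld(x_0,z_l)$.
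- $\mathcal C_2$ consists of the $(x_0,\dots,x_{k+1})$ with $x_i\rightsquigarrow x_{i'}$ for all $i\ne i'$.

Take a tuple counted by $\kappa_{k+2,k}$. Either $d(x_i,x_{i'})>\max_ld(x_i,z_l)$ for some ordered pair $(i,i')$, or its $x$-coordinates form a member of $\mathcal C_2$. Integrating out the unused coordinates by (5) gives
$$c\,m^{-2k-1}\le(k+2)^2(L^2/m)^k\mu^{\otimes(k+2)}(\mathcal C_1)+(L/m)^k\mu^{\otimes(k+2)}(\mathcal C_2).$$
So $\mathcal C_1\cup\mathcal C_2$ has measure at least $c\,m^{-k-1}$.

For $i_1<\dots<i_{k+1}$, consider the following event. The tuple $(X_0,X_{i_1},\dots,X_{i_{k+1}})$ lies in $\mathcal C_1\cup\mathcal C_2$. Moreover, for each point $v$ of the tuple, no example $X_l$ outside the tuple lies in $B_{m/L}(v)$ or satisfies $X_l\rightsquigarrow v$. These events are disjoint, because the tuple is then the connected component of $X_0$ for $\rightsquigarrow$. For large $m$, their union has probability at least
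$$\binom m{k+1}c\,m^{-k-1}\Big(1-\frac{2(k+2)L^2}m\Big)^m\ge c_1>0 .$$

In configuration $\mathcal C_1$, both the query and the example $x_1$ have neighbors $z_1,\dots,z_k$. In configuration $\mathcal C_2$, the neighbors of the query are $k$ of the other $k+1$ points, and they are also the neighbors of the remaining point. In both cases $\mathrm{NN}(X_0)=\mathrm{NN}_i$ for some $i$, and $X_0\rightsquigarrow X_j$ for all $j$ in this set.

At most $km/M$ examples have $n_j>M$. By (5), the probability that $X_0\rightsquigarrow X_j$ for one of them is at most $kL^2/M$. For large $M$, the query is therefore an $M$-copy with probability at least $c_1/2$.

**Case 2: for every $L$, $\kappa_{2,2}\to0$.** We proceed in four steps.

*Step 1: short cycles are rare.* Let $\mathsf A$ be the operator on $L^2(\mu)$ with kernel $m\mathbf 1[x\rightsquigarrow z]$. By (5) and Schur's test, its operator and Schatten norms satisfy
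$$\|\mathsf A\|_{\rm op}\le L^{3/2},\qquad\|\mathsf A\|_2^2\le Lm,\qquad\|\mathsf A\|_4^4=m\kappa_{2,2}=o(m).$$
Consider the relation $\rightsquigarrow$ on $X_0,\dots,X_m$. The expected number of cycles of length $r$ through a given vertex, with prescribed directions of the arcs, is at most $m^{-1}\mathrm{tr}(\mathsf A_1\cdots\mathsf A_r)$, where each $\mathsf A_l$ is $\mathsf A$ or $\mathsf A^*$. Hölder's inequality bounds the trace by $\|\mathsf A\|_2\|\mathsf A\|_4^2$ for $r=3$, and by $\|\mathsf A\|_{\rm op}\|\mathsf A\|_4^4$ for $r=5$. Both bounds are $o(m)$. So a given vertex lies on a cycle of length 3 or 5, directions ignored, with probability $o(1)$.

*Step 2: a well-behaved neighborhood.* Put $V=\{\Delta_m\le2/c_0\}$. By Markov's inequality $\mu(V^c)\le c_0/2$, so $\int_V\Delta_m\,d\mu\ge c_0^2/2$. Write $\mathcal N=\mathrm{NN}(X_0)$, and let $\mathcal G$ be the event that $X_j\in B_m(X_0)\cap V$ for all $j\in\mathcal N$. Jensen's inequality gives
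$$\Pr[\mathcal G]\ge\binom mk\Big(\frac{c_0^2}{2m}\Big)^k\Big(1-\frac1m\Big)^m\ge c_2>0 .$$
For any set of indices $U$ determined by $X_1,\dots,X_m$, the definition of $V$ gives
$$\Pr[\mathcal G,\ \mathcal N\cap U\ne\emptyset]\le\frac{2\,\mathbf E|U|}{c_0m}.\tag{6}$$

We apply (6) to four sets, choosing large constants $M$, $M'$ and $L$ in this order. Put $q=k+kM$. A *$q$-neighbor* of a vertex is one of the $q$ examples closest to it, other than itself.

- $U_1=\{j:n_j>M\}$ has size at most $km/M$.
- Let $O_j$ be the set of points having $j$ among their $q$ closest examples. Since $\sum_j\mu(O_j)=q$, the set $U_2=\{j:\mu(O_j)>M'/m\}$ has size at most $qm/M'$.
- Call $v\in\{0,\dots,m\}$ *bad* if $\Delta_{m/L}(X_v)>L$, or if one of its $q$-neighbors lies outside $B_{m/L}(X_v)$. This has probability at most $(q+1)/L$. Let $U_3$ consist of the bad examples and their $q$-neighbors. Then $\mathbf E|U_3|\le(q+1)^2m/L$.
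- $U_4$ consists of the examples lying on a $\rightsquigarrow$-triangle of examples. By Step 1, $\mathbf E|U_4|=o(m)$.

Hence, for large $m$, the following event $\mathcal G'$ has probability at least $c_2/2$: the set $\mathcal N$ misses $U_1\cup\dots\cup U_4$, and vertex $0$ is neither bad nor on a $\rightsquigarrow$-cycle of length 3 or 5.

*Step 3: deleting a few examples makes the query an orphan.* Assume $\mathcal G'$. Consider vertex $0$, the members of $\mathcal N$, and the examples having a $q$-neighbor in $\mathcal N$. None of them is bad, so every $q$-neighbor arc between two of them is an arc of $\rightsquigarrow$. In particular, no member of $\mathcal N$ has a $q$-neighbor in $\mathcal N$, as this would put $0$ on a triangle.

Let $I=\{i:\mathrm{NN}_i\cap\mathcal N\ne\emptyset\}$. Then $|I|\le kM$ and $I\cap\mathcal N=\emptyset$. Delete $I$ from the sample. The query keeps its neighbors, and all neighbors in the reduced sample were $q$-neighbors before.

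Suppose a remaining example $i$ now has a neighbor $j\in\mathcal N$. Then $i\notin\mathcal N$. Since $i\notin I$, its list of neighbors has changed, so $i\to i'$ for some $i'\in I$. In turn $i'\to j'$ for some $j'\in\mathcal N$. If $j'=j$, then $i,i',j$ form a $\rightsquigarrow$-triangle, so $j\in U_4$. Otherwise $0,j,i,i',j'$ form a $\rightsquigarrow$-cycle of length 5. Both are excluded, so the query is an orphan of the reduced sample.

*Step 4: the cost of the deletion.* Let $O$ be the set of points that share a neighbor with $X_0$ in the reduced sample. It depends only on $X_0$ and the reduced sample. On $\mathcal G'$ it contains $X_i$ for all $i\in I$. It also lies in $\bigcup_{j\in\mathcal N}O_j$, so $\mu(O)\le kM'/m$.

Let $o_n$ be the probability that the query is an orphan of a sample of size $n$. For a fixed set $I$, the points $X_i$ with $i\in I$ are independent of $X_0$ and of the reduced sample. A union bound over $I$ gives
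$$\frac{c_2}2\le\sum_{s=0}^{kM}\binom ms\Big(\frac{kM'}m\Big)^so_{m-s}\le e^{kM'}\max_{0\le s\le kM}o_{m-s}.$$
Thus $\limsup_no_n>0$. □

*Proof that (iii) implies (i).* Suppose hubs do not dominate. Let $p\equiv1/3$, and let $\hat\alpha$ be any fully boosted rule. At an orphan its estimate is $f(0)=1/2$.

Now condition on observations for which the query is an $M$-copy, with witnesses $i$ and $j$. Then $h_{\hat\alpha}(X_0)=h_{\hat\alpha,i}$. By Lemma 3, it suffices to show that $f(h_{\hat\alpha,i})$ stays away from $1/3$ with conditional probability bounded below.

*Decreasing losses.* With probability at least $3^{-M}$, all examples pointing to $j$ have label $+1$. Letting the $j$-th coefficient tend to $+\infty$ then shows that $\psi(h_{\hat\alpha,i})-\inf\psi\le m\tau_m$. Since $m\tau_m\to0$, this forces $f(h_{\hat\alpha,i})\ge1/2$ for large $m$.

*Smooth losses.* Choose a compact interval $\mathcal I\subset(-u_\psi,u_\psi)$ with $f^{-1}(1/3)$ in its interior. Take it so short that the oscillation $\sigma>0$ of $\chi$ on $\mathcal I$ satisfies $4\sqrt{\omega M\sigma}<|\psi'(0)|$. Let $m$ be so large that $2m\tau_m\le\sigma$.

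Fix all labels except $Y_i$. Let $\Phi_\pm$ be $mR_{\mathcal S}$ when $Y_i=\pm1$, and let $\alpha^\pm$ be the corresponding outputs. Note that $\Phi_-(\alpha)-\Phi_+(\alpha)=\chi(h_{\alpha,i})$ for all $\alpha$. Suppose both $h_{\alpha^+,i}$ and $h_{\alpha^-,i}$ lie in $\mathcal I$. Then
$$\Phi_-(\alpha^+)\le\Phi_+(\alpha^-)+m\tau_m+\chi(h_{\alpha^+,i})\le\Phi_-(\alpha^-)+m\tau_m+\sigma\le\inf\Phi_-+2\sigma .$$
So $\alpha^+$ is within $2\sigma$ of optimal for both objectives. Their $j$-th partial derivatives are $\omega M$-Lipschitz in the $j$-th coordinate, which gives $|\partial_j\Phi_\pm(\alpha^+)|\le2\sqrt{\omega M\sigma}$. But these two derivatives differ by $\chi'(h_{\alpha^+,i})\ge|\psi'(0)|$, by (1). This is a contradiction.

Hence $h_{\hat\alpha,i}\notin\mathcal I$ for at least one value of $Y_i$, and so with conditional probability at least $1/3$. This completes the proof of Theorem 1. □

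**Corollary 1.** *Let $\mu$ be tie-free on Euclidean $\mathbb R^d$ and let $k$ be fixed. No fully boosted rule is consistent for $p\equiv1/3$.*

*Proof.* For $k=1$, the in-degrees $n_j$ are bounded by a constant depending only on $d$ [18]. So $\pi_m$ is bounded below, and hubs do not dominate by Lemma 2. □

## 5 Domains where hubs dominate

In Sections 5.1 to 5.3, observations lie in a separable Hilbert space. Their coordinates in an orthonormal basis are $\sqrt{\lambda_j}\,\xi_j$, where $\lambda_j>0$, $\sum_j\lambda_j<\infty$, and the *scores* $\xi_j$ are i.i.d. and atomless with mean 0 and variance 1. Such a law is tie-free. We identify a point with its scores, so that $d(x,z)^2=\sum_j\lambda_j(x_j-z_j)^2$.

### 5.1 Tilting

We compare a ball with an exponentially tilted law. This is a standard method for studying the closest word of a random codebook [7, 20]. For $\theta>0$ put
$$Z(x)=\int e^{-\theta d(x,z)^2/2}d\mu(z),\qquad\ell(x,z)=-\tfrac\theta2d(x,z)^2-\ln Z(x).$$
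The probability $Q=e^{\ell}\,\mu\otimes\mu$ has first marginal $\mu$. Write its second marginal as $\nu=\varphi\mu$, and its conditional laws given $x$ and given $z$ as $Q_x$ and $Q^z$.

Let $K=\mathbf E_Q\ell\ge0$. Given $x$, both terms of $\ell$ have means bounded in absolute value by $\frac\theta2\int d(x,z)^2d\mu(z)$. By dominated convergence, $K$ is continuous in $\theta$ and bounded for bounded $\theta$.

Suppose that $\mu\{z:\ell(x,z)\ge u\}>1/n$ for all $x$ in a set $A$. Since $\ell$ decreases with the distance, $\ell(x,\cdot)\ge u$ on $B_n(x)$ for these $x$. Therefore
$$\Delta_n(z)\le n\,\varphi(z)\int_{\ell\ge u}e^{-\ell}\,dQ^z+r(z),\qquad r\ge0,\quad\int r\,d\mu\le\mu(A^c),\tag{7}$$
where $r$ is the contribution of the centers outside $A$.

### 5.2 Gaussian data

**Theorem 4.** *For Gaussian scores, hubs dominate if and only if*
$$H(\theta)=\sum_j\frac{(\theta\lambda_j)^2}{(1+\theta\lambda_j)^4}\to\infty\qquad(\theta\to\infty).$$

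For nonincreasing eigenvalues, the condition holds if $\lambda_{j+1}/\lambda_j\to1$, and fails if these ratios are bounded away from 1. It holds for Brownian motion in $L^2[0,1]$. For $\lambda_j=\exp(-j^\gamma)$ with $\gamma>0$, fully boosted rules with fixed $k$ are consistent for all posteriors exactly when $\gamma<1$.

*Proof.* Put
$$a_j=\frac{\theta\lambda_j}{1+\theta\lambda_j},\qquad b_j=a_j(1-a_j)\le\frac14,\qquad D=\sum_ja_j^2,\qquad n=\sqrt D\,e^K .$$
Then $H=\sum_jb_j^2$. Both $D$ and $n$ are continuous in $\theta$, bounded for bounded $\theta$, and tend to infinity with $\theta$. So it suffices to study $\eta_n$ along $n=n(\theta)$.

Under $Q$ we have $z_j=a_jx_j+\sqrt{1-a_j}\,w_j$, where all $x_j,w_j$ are independent standard normals, and
$$\ell=\sum_j\ell_j,\qquad 2\ell_j=\ln(1+\theta\lambda_j)+z_j^2-w_j^2 .$$
Thus $\nu=\bigotimes_jN(0,1-b_j)$. Gaussian integration gives
$$\int\sqrt\varphi\,d\mu=\prod_j\Big(1-\frac{b_j^2}{(2-b_j)^2}\Big)^{1/4}\le e^{-H/16},\qquad\int\varphi^2d\mu=\prod_j(1-b_j^2)^{-1/2}\le e^H .\tag{8}$$

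We claim that for every $\epsilon>0$ there is $C_\epsilon$ such that, for large $\theta$,
$$\Delta_n\le C_\epsilon\varphi+r,\qquad r\ge0,\quad\int r\,d\mu\le\epsilon .\tag{9}$$
We use the Berry–Esseen theorem. If independent summands have total variance $s^2$, and their third absolute central moments sum to $t$, then their sum is within $t/s^3$ of the matching normal law in Kolmogorov distance. This extends to convergent series by taking limits.

*Conditioning on $x$.* We have $z_j^2-w_j^2=a_j^2x_j^2+2a_j\sqrt{1-a_j}\,x_jw_j-a_jw_j^2$. So under $Q_x$, the mean of $\ell$ is $K+\frac12\sum_ja_j^2(x_j^2-1)$. The term $\ell_j$ has variance $a_j^2(1-a_j)x_j^2+a_j^2/2$, and third absolute central moment at most $Ca_j^2(1+|x_j|^3)$. Let
$$A=\Big\{x:\Big|\sum_ja_j^2(x_j^2-1)\Big|\le2\sqrt{D/\epsilon},\quad\sum_ja_j^2(1+|x_j|^3)\le3D\Big\}.$$
Chebyshev's inequality gives $\mu(A^c)\le\epsilon/2+O(1/D)$. For $x\in A$, the mean of $\ell$ is within $\sqrt{D/\epsilon}$ of $K$, its variance lies in $[D/2,3D]$, and the Berry–Esseen error is $O(D^{-1/2})$. So there is a constant $v=v(\epsilon)$ such that, for large $\theta$ and all $x\in A$,
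$$Q_x(K-v\le\ell\le K)\ge2/\sqrt D .$$
It follows that $\mu\{z:\ell(x,z)\ge K-v\}\ge2/n$. Thus (7) holds with $u=K-v$.

*Conditioning on $z$.* Under $Q^z$, the $w_j$ are independent normals with mean $\sqrt{1-a_j}\,z_j/(1-b_j)$ and variance $a_j^2/(1-b_j)$. So $\ell_j$ has variance at least
$$a_j^2(1-a_j)z_j^2+a_j^4/2\ge\tfrac12a_j^2\min(z_j^2,1),$$
and third absolute central moment at most $Ca_j^2(1+|z_j|^3)$. Let
$$A'=\Big\{z:\sum_ja_j^2\min(z_j^2,1)\ge D/4,\quad\sum_ja_j^2(1+|z_j|^3)\le3D\Big\}.$$
Under $\nu$, we have $\mathbf E\min(z_j^2,1)>3/8$ and $\mathbf E(1+|z_j|^3)<2.6$. Chebyshev's inequality gives $\nu(A'^c)=O(1/D)$.

For $z\in A'$, Berry–Esseen shows that $\ell$ lies in any given unit interval with $Q^z$-probability at most $C/\sqrt D$. Summing over the unit intervals above $K-v$ bounds the first term of (7) by $Ce^v\varphi(z)$. Outside $A'$, that term is at most $e^v\sqrt D\,\varphi(z)$, whose integral there tends to zero. This proves (9).

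Suppose $H\to\infty$. By (8) and (9), $\eta_n\le\sqrt{C_\epsilon}\,e^{-H/16}+\epsilon$, so hubs dominate.

Suppose instead that $H\le H_0$ along a sequence $\theta\to\infty$. Take $\epsilon=1/2$. The function $\min(\Delta_n,C_\epsilon\varphi)$ has mean at least $1/2$ and second moment at most $C_\epsilon^2e^{H_0}$. By the Paley–Zygmund inequality, $\mu\{\Delta_n\ge1/4\}$ is bounded below along the sequence. So hubs do not dominate. □

### 5.3 Polynomial spectra

**Theorem 5.** *Suppose $c_1j^{-\beta}\le\lambda_j\le c_2j^{-\beta}$ with $\beta>1$ and $c_1>0$, and that the atomless scores satisfy $\mathbf Ee^{c\xi^2}<\infty$ for some $c>0$. Then $\eta_n=O(n^{-\gamma})$ for some $\gamma>0$. Moreover, there is $\gamma'>0$ such that $\pi_m=O(m^{-\gamma'})$ uniformly over $k\le m^{\gamma'}$.*

By Theorem 2, the expected gap between the clipped training and true risks is then polynomially small, uniformly over all coefficient vectors.

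*Proof.* Put $s=\theta^{1/\beta}$, $t_j=\theta\lambda_j$ and $Z_t(x)=\mathbf Ee^{-t(x-\xi)^2/2}\le1$. Under $Q$ the pairs $(x_j,z_j)$ are independent, and $\ell$ is the sum of the terms $\ell_j=-t_j(x_j-z_j)^2/2-\ln Z_{t_j}(x_j)$.

*Step 1: $\nu$ is far from $\mu$.* Let $P$ be the law of $\xi$, and consider the Markov kernel $e^{-t(x-z)^2/2}P(dz)/Z_t(x)$. Let $\varphi_tP$ be the image of $P$ under this kernel, and put $\mathcal A(t)=\int\sqrt{\varphi_t}\,dP\le1$. By Scheffé's lemma, $\mathcal A$ is continuous.

If $\mathcal A(t)=1$, then $P$ is invariant. The kernel has a positive density and is reversible for $Z_tP$, so its unique invariant law is proportional to $Z_tP$. Hence $Z_t$ is then constant on the support of $P$. However, $\partial_tZ_t(x)=-(x^2+1)/2$ at $t=0$, and the support contains two points of different absolute values. So $\mathcal A<1$ on some interval $(0,t_0]$.

Choose $\Gamma$ with $c_2\Gamma^{-\beta}=t_0$. For $\Gamma s\le j\le2\Gamma s$, the numbers $t_j$ lie in a fixed compact subset of $(0,t_0]$. Thus, for some $c_3>0$ and large $\theta$,
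$$\int\sqrt\varphi\,d\mu=\prod_j\mathcal A(t_j)\le e^{-c_3s}.$$

*Step 2: $\ell$ is concentrated.* Fix $0<w\le\min(1/2,1/\beta)$ with $\mathbf Ee^{w\xi^2/2}<\infty$. For $t\le1$, Jensen's inequality gives $Z_t(x)\ge e^{-t(x^2+1)/2}$, so $\mathbf EZ_t(\xi)^{-w}-1\le Ct$.

For $t>1$, let $P_i$ be the mass of the interval $[i/\sqrt t,(i+1)/\sqrt t)$, for $i\in\mathbb Z$. On this interval $Z_t\ge e^{-1/2}P_i$. Cauchy–Schwarz with weights $1+i^2/t$ gives
$$\mathbf EZ_t(\xi)^{-1/2}\le C\sum_i\sqrt{P_i}\le Ct^{1/4},$$
and hence $\mathbf EZ_t(\xi)^{-w}\le Ct^{w/2}$. Since $\beta>1$ and $\beta w/2<1$, the two bounds yield $\sum_j(\mathbf EZ_{t_j}(\xi)^{-w}-1)=O(s)$.

The positive part of $\ell_j$ satisfies $\ell_j^+\le-\ln Z_{t_j}(x_j)$. For the negative part, the identity $\mathbf E_Qe^{-\ell_j}=1$ gives $\mathbf E_Q(e^{\ell_j^-}-1)\le\mathbf E_Q\ell_j^+$. By convexity,
$$\mathbf E_Q(e^{w\ell_j^-}-1)\le w\,\mathbf E_Q\ell_j^+\le\mathbf E_Q(e^{w\ell_j^+}-1).$$
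So $\sum_j\mathbf E_Q(e^{w|\ell_j|}-1)=O(s)$. This implies $K=O(s)$ and, by expanding the exponential, $\ln\mathbf E_Qe^{v(\ell-K)}\le Cv^2s$ for $|v|\le w$. For each $\delta>0$, Chernoff's bound gives
$$Q(|\ell-K|>\delta s)\le2e^{-c(\delta)s}.$$

*Step 3: conclusion.* Take $\delta=c_3/2$, $n=2e^{K+\delta s}$ and $A=\{x:Q_x(|\ell-K|\le\delta s)>1/2\}$. Then $\mu(A^c)\le4e^{-c(\delta)s}$, and (7) holds with $u=K-\delta s$. It gives $\Delta_n\le2e^{2\delta s}\varphi+r$, so
$$\eta_n\le\sqrt2\,e^{-c_3s/2}+4e^{-c(\delta)s}.$$
As $\theta$ varies, $n$ takes all large values, and $\ln n=O(s)$. This proves the first claim.

For the second, apply Lemma 2 with $n=m^{1-3\gamma'}$, where $\gamma'>0$ is so small that $\gamma(1-3\gamma')\ge4\gamma'$. □

### 5.4 Mixtures and arbitrary signals

**Theorem 6.** *Let $\mu$ be tie-free on a separable metric space.*

*(a) If hubs dominate $\mu$, they dominate every probability $\mu'\ll\mu$ with $\mu'\ge c\mu$ for some $c>0$.*

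*(b) Suppose $\sum_i\eta_{2^i}<\infty$. Let $\mu'$ be any Borel probability on any separable metric space $(\mathcal O',d')$. For the metric $(d'^2+d^2)^{1/2}$, the product $\mu'\otimes\mu$ is tie-free and dominated by hubs.*

*Proof.* (a) Mark the objects attached to $\mu'$ with primes. Then $B'_n(x)\subset B_{cn}(x)$. For any $M$,
$$\Delta'_n(z)\le\frac Mc\Delta_{cn}(z)+n\,\mu'\Big\{x:\frac{d\mu'}{d\mu}(x)>M,\ z\in B'_n(x)\Big\}.$$
The first term tends to zero in $\mu'$-probability. The second has $\mu'$-mean $\mu'\{d\mu'/d\mu>M\}$, which is small for large $M$.

(b) Given $\epsilon>0$, let $E=\bigcup_{i\ge i_0}\{\Delta_{2^i}>1\}$, with $i_0$ so large that $\mu(E)\le\epsilon$. For $i\ge i_0$,
$$\int2^i\mu(B_{2^i}(x)\setminus E)\,d\mu(x)=\int_{E^c}\Delta_{2^i}\,d\mu\le\eta_{2^i}.$$
By summability, the integrand on the left tends to zero for almost every $x$. A closed ball around $x$ with mass in $(2^{-i-1},2^{-i}]$ lies in $B_{2^i}(x)$. Hence, for almost every $x$, the proportion of a ball around $x$ lying outside $E$ tends to zero with its radius.

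The product is tie-free, because adding an independent variable to an atomless one leaves it atomless. Around almost every $(x',x)$, the product ball of mass $1/n$ has radius tending to zero. Its sections in $\mathcal O$ are balls around $x$ of no larger radius. By Fubini's theorem, its proportion outside $\mathcal O'\times E$ tends to zero. By bounded convergence, so does the integral of the product's $\Delta_n$ outside $\mathcal O'\times E$. The product therefore has $\limsup\eta_n\le\epsilon$. □

Part (a) covers finitely many Gaussian classes with equivalent laws, provided one of them satisfies Theorem 4. Part (b) requires only one independent component of the observation to satisfy Theorem 5. That component may even be supplied by the user, since appending it does not change the posterior.

**Corollary 2.** *Take any distribution of examples on any separable metric space. Append an independent Brownian path in $L^2[0,1]$ to every observation, queries included, and use the product metric of Theorem 6. For every fixed $k$, every fully boosted rule is then consistent.*

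### 5.5 Comparison with ordinary nearest neighbors

Preiss [16] showed that the density theorem can fail for a Gaussian measure, and Cérou and Guyader [3] used such failures to show that nearest neighbors can be inconsistent. The recent paper [22] ties differentiation for Gaussian measures to a spectral condition, and constructs small sets that fill small balls. Domination by hubs always produces sets of this kind.

**Proposition 1.** *Suppose hubs dominate, and let $0<\epsilon<1$. There is a posterior $p=\mathbf 1_E$ such that, for every nondecreasing sequence $k_m=o(m)$, the fraction $\hat p$ of positive labels among the $k_m$ nearest neighbors satisfies*
$$\limsup_m\mathbf E\int|\hat p-p|\,d\mu\ge1-\epsilon .$$

*Proof.* For $s\ge1$, choose $n_s$ with $\eta_{n_s}\le\epsilon2^{-s}$, and put $E=\bigcup_s\{\Delta_{n_s}>1\}$. Then $\mu(E)\le\epsilon$. Distinguishing whether all neighbors of the query lie in $B_n(X_0)$ gives
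$$\mathbf E(1-\hat p(X_0))\le\frac{k_mn}m+\frac m{k_mn}\int_{E^c}\Delta_n\,d\mu .$$
Take $n=n_s$, and let $m$ be the first integer with $m/k_m\ge sn_s$. For large $s$, monotonicity of $k_m$ gives $m/k_m\le sn_s+1$. The right side is then at most $1/s+(s+1)2^{-s}$. So $\mathbf E\hat p(X_0)\to1$ along these $m$, while $\int p\,d\mu\le\epsilon$. □

## 6 Conclusion

For fixed $k$ and tie-free data, boosting nearest neighbors to convergence estimates all posteriors consistently exactly when hubs dominate. The absence of overfitting suggested in [6] is thus a property of the distribution of the observations. It fails in the limit in every fixed Euclidean dimension, and it holds for standard models of functional data. Wherever it holds, ordinary nearest neighbors fail for some posterior, so learning the votes gives a guarantee that increasing $k$ cannot give.

Our results are asymptotic, and the exponents of Theorem 5 may be small. We have not determined the sample sizes at which the effect becomes visible on real data. The necessity proof also uses that $k$ is fixed. For growing $k$, the condition $\pi_m\to0$ remains sufficient, and we do not know whether it is necessary.
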